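# Reliable Randomized QR with Column Pivoting from a Few Small Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized QR with column pivoting (RQRCP) chooses blocks of $b$ pivots from a Gaussian sketch with $d=b+p$ rows, and updates that sketch instead of drawing a new one. The updated sketch depends on the earlier pivots, and the existing reliability analysis does not account for this.

We analyze RQRCP, in exact arithmetic, when it draws $r$ sketches in all. Fix $0<\eta\le1$ and let $r\le 1+\log_2k$. For every matrix with $n$ columns and every $p\ge0$, a suitable schedule of $(1+\eta)k+O(rk^{1-1/r})$ pivots leaves a trailing matrix of norm at most $n^{O(1+rk^{1/r}/d)}\sigma_{k+1}$, with probability at least $1-1/n$. Thus two sketches of $\sqrt k$ rows, or $O(\log k)$ sketches of $O(\log k)$ rows, give a polynomial factor. For fixed $r$ we obtain a similar bound for the LU-based pivot rule of BQRRP.

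Conversely, if $d\ge Cb\log^3n$ and $k^{1/r}\ge Cd$, then for every fixed schedule of $r$ sketches RQRCP loses a factor $\exp(\Omega(rk^{1/r}/d))$ on some matrix. In this range our exponent is optimal up to a factor $O(\log n)$.

## I. Introduction

### A. Pivoting on an updated sketch

After $l$ steps, a column-pivoted QR factorization of $A\in\mathbb R^{m\times n}$ has the form
$$
A\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix},\qquad \widetilde R=\begin{pmatrix}R_{11}&R_{12}\end{pmatrix},
$$
with $R_{11}$ of order $l$. When $R_{22}$ is small, $\widetilde R$ reveals the leading singular values of $A$ and yields a good low-rank approximation [1].

Classical column pivoting (QRCP) reads the trailing matrix once per pivot. RQRCP [1], [2], HQRRP [3] and BQRRP [4] instead choose $b$ pivots at a time from a sketch $B=\Omega A$ with $b+p$ rows. They draw $\Omega$ once and update $B$ after each block. In experiments they approach the speed of unpivoted QR and find good pivots, with $p$ between 5 and 20 in [1] and $p=0$ in [4].

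### B. Earlier analyses

Xiao, Gu and Langou [1, Theorem 2] state that every pivot of RQRCP is nearly greedy once $p$ is of order $\log n$. Their proof treats $\Omega$ as Gaussian conditionally on $\Pi$, although $\Pi$ is computed from $\Omega$. Duersch and Gu [5, §3.3] point out this dependence and proceed as if it were absent. The same difficulty is noted for CUR approximation in [6].

The dependence can be avoided by drawing a new sketch for every pivot, as Divan and Gilles do for LU [7], or reduced by drawing one for every block [8]. One can also choose all pivots from a sketch with at least as many rows as the target rank $k$ [9], [10]. Each of these options uses at least of order $k$ random rows, which is the expense that updating was designed to remove. Convergence bounds are known for nearly greedy pivots [11], [12], but they assume the property in question. We know of no rigorous polynomial error bound for RQRCP with updated sketches having far fewer than $k$ rows in total.

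### C. Contributions

We keep the pivot rule and the update unchanged, and allow $r$ sketches of $d=b+p$ rows. All results assume exact arithmetic.

- **Reliability for every $p\ge0$:** With at least $(1+\eta)k$ pivots and $r\le1+\log_2k$ suitably timed sketches, the factorization is spectrum-revealing at rank $k$ with a polynomial factor once $d\ge rk^{1/r}$ (Theorem 1, Corollary 6). For fixed $r$, the sketches therefore behave like one sketch of $d^r$ rows. Theorem 5 treats the LU rule of BQRRP.
- **A guarantee for the unmodified algorithm:** With one sketch and $(1+\eta)k$ pivots, the polynomial bound holds outside a part of $R_{22}$ of rank $O(k/d)$.
- **A lower bound for every $r$:** If $d\ge Cb\log^3n$ and $k^{1/r}\ge Cd$, every fixed schedule loses a factor exponential in $rk^{1/r}/d$ on some matrix (Theorem 7).

Several ingredients have precedents. A union bound over short descriptions of the output is the compression argument of [13]. Sampling again to catch what a first sample missed recalls Clarkson's algorithm [14]. Our determinant estimates are in the style of [11], [12], with the row scaling customary for QRCP [1], [15]. The lower bound draws on adaptive attacks on sketches [16], [17], [18]. Here, however, the matrix is fixed in advance, so the pivot rule must carry out the attack itself.

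## II. RQRCP with Several Sketches

**Algorithm 1: RQRCP with $r$ sketches**

> **Inputs:** $A$, block size $b\ge1$, oversampling size $p\ge0$, and the lengths of $r$ passes.
> **Outputs:** a partial factorization $A\Pi=QR$.
>
> For each of the $r$ passes:
> 1. Draw a new standard Gaussian $\Omega$ with $d=b+p$ rows, and apply it to the trailing matrix to obtain $B$.
> 2. Choose $b$ pivots by partial QRCP on $B$. The last block of a pass may be shorter.
> 3. Factor these columns and update the trailing matrix.
> 4. Update $B$ by either formula of [1, §III-B], and return to step 2 until the pass is complete.

The case $r=1$ is RQRCP. When $p\ll b$, each further sketch costs about half as many operations as one block update.

We identify the trailing matrix with the *residual* $(I-P)A$, where $P$ projects orthogonally onto the columns already chosen. Both update formulas keep $B$ equal to $\Omega$ times the residual, up to an orthogonal factor on the left [1].

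Number the steps of a pass $s=1,2,\dots$. Let $X^{(s)}$ be the residual before step $s$, and write its pivot column as $r_sq_s$ with $r_s>0$ and $\|q_s\|=1$. Let $\widehat P_s$ be the orthogonal projector in $\mathbb R^d$ whose kernel is spanned by the $\Omega q_i$ with $i<s$ in the same block as $s$. Step $s$ chooses the column $j$ of largest *score*
$$
\|\widehat P_s\Omega X^{(s)}e_j\|.
$$
Replacing $X^{(s)}$ by the residual at the start of the block does not change the scores. Denote the largest score by $\sqrt d\,\rho_s$. If $w_s$ is the unit vector along $\widehat P_s\Omega q_s$, then
$$
\sqrt d\,\rho_s=\max_j|w_s^T\Omega X^{(s)}e_j|=r_s|w_s^T\Omega q_s|. \tag{1}
$$

BQRRP takes $p=0$ and, in step 2, applies LU with partial pivoting to $B^T$. We call this the *LU rule*. The column searched at step $s$ is a multiple of $(w_s^T\Omega X^{(s)})^T$, for a unit vector $w_s$ in the range of $\widehat P_s$. This $w_s$ is determined by the earlier pivots and $\Omega q_1,\dots,\Omega q_{s-1}$, because these determine both the elimination and the orthogonal factor in $B$. For the LU rule we define $\rho_s$ by (1).

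Under either rule, almost surely $\rho_s>0$ as long as the residual is nonzero. If the residual vanishes, the algorithm stops and our upper bounds are trivial. We disregard that case.

## III. Probability Analysis

### A. Reliability of RQRCP

Let $\|X\|_{1,2}$ be the largest column norm of $X$, and put
$$
\delta_k(X)=\min_{\operatorname{rank}Y\le k}\|X-Y\|_{1,2}.
$$
Then $\delta_0(X)=\|X\|_{1,2}$. If $X$ has at most $n$ columns,
$$
\sigma_{k+1}(X)/\sqrt n\le\delta_k(X)\le\sigma_{k+1}(X). \tag{2}
$$
Fix $0<\eta\le1$ and a failure probability $\Delta\in(0,1)$, and set $N=4rn/\Delta$. In Sections III and IV, $C$ denotes constants that depend only on $\eta$ and may change from line to line.

**Theorem 1 (reliability with $r$ sketches).** *Let $A$, $b\ge1$ and $p\ge0$ be arbitrary. Let $k\ge1$ and $l_1\ge\dots\ge l_r\ge l_{r+1}=h\ge1$ be integers with $l_1\ge(1+\eta)k$. Suppose that pass $j$ of Algorithm 1 takes at least $l_j$ pivots. Then, with probability at least $1-\Delta$,*
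$$
\delta_{h-1}(R_{22})\le C^r\,k^{Ck/l_1}\,N^{C\Lambda/d}\,\delta_k(A),\qquad \Lambda=\sum_{j=1}^r\frac{l_j}{l_{j+1}}. \tag{3}
$$
*If $l_1<8k$, then $\delta_k(A)$ may be replaced by $\delta_k(R_{11})$.*

An updated sketch may badly underestimate a particular column, so we do not compare individual pivots with greedy ones. The proof has three parts. We introduce a measure of the total volume of the large columns. We then bound the volume that a sketch can overlook. Finally we show that the next sketch removes this volume quickly.

#### 1) Volumes

For a set $T$ of columns, let $\operatorname{vol}(X_T)=\det(X_T^TX_T)^{1/2}$. For $\theta>0$ and $\Phi\ge0$, call $X$ *$(\theta,\Phi)$-small* if
$$
\operatorname{vol}(X_T)\le e^\Phi\theta^{|T|}\quad\text{for every }T.
$$
Orthogonal projections do not increase volumes. Once a residual is $(\theta,\Phi)$-small, so is every later residual.

**Lemma 2.** *Let $X$ be $(\theta,\Phi)$-small.*

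*(i) For every $h\ge1$, $\delta_{h-1}(X)\le\theta e^{\Phi/h}$.*

*(ii) If $0<\delta\le\theta$ and $\delta_k(X)\le\delta$, then $X$ is $(2\delta,\ \Phi+k\ln(\theta/\delta))$-small.*

*Proof of Lemma 2.* (i) We may assume $\operatorname{rank}X\ge h$. Run $h$ steps of QRCP. The pivot norms are nonincreasing, their product is at most $e^\Phi\theta^h$, and the last is at least $\delta_{h-1}(X)$.

(ii) Let $t=|T|$. The claim is immediate for $t\le k$. For $t>k$, the Cauchy–Binet formula gives
$$
\prod_{i\le k}\sigma_i^2(X_T)\le\sum_{U\subset T,\ |U|=k}\operatorname{vol}(X_U)^2\le2^te^{2\Phi}\theta^{2k}.
$$
The remaining squared singular values sum to at most $t\delta^2$. Their product is therefore at most $(t\delta^2/(t-k))^{t-k}\le2^t\delta^{2(t-k)}$. Multiply the two bounds. ∎

#### 2) What a sketch can overlook

Put $\mu=(\ln N)/d$. Let $\nu_s$ be $d$ minus the number of steps that precede $s$ in its block.

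**Lemma 3.** *In any one pass, with probability at least $1-\Delta/r$, the following hold for all steps $s$ and all nonempty $T$:*
$$
\sum_{i\le s}\|\Omega q_i\|^2\le3sde^\mu, \tag{4}
$$
$$
\operatorname{vol}(X^{(s)}_T)\le N^{(s+|T|)/\nu_s}\Big(\rho_s\sqrt{ed/\nu_s}\Big)^{|T|}. \tag{5}
$$

*Proof of Lemma 3.* Condition on the earlier passes, so that $X^{(1)}$ is fixed. A *path* is a sequence of linearly independent columns of $X^{(1)}$. There are at most $n^s$ paths of length $s$. We prove the bounds for all paths at once, so we never condition on the path that the algorithm takes.

Along a fixed path, the $\Omega q_i$ are independent standard Gaussian vectors. The inequality $\mathbb P(\chi_D^2\ge2D+3x)\le e^{-x}$ [19] shows that (4) fails with probability at most $N^{-s}$.

Next fix a path of length $s-1$ and a set $T$ of size $t$ with $V=\operatorname{vol}(X_T^{(s)})>0$. Write $\nu=\nu_s$. The matrix $\Omega X^{(s)}$ is independent of $\Omega q_1,\dots,\Omega q_{s-1}$. In an orthonormal basis for the range of $\widehat P_s$, the matrix $\widehat P_s\Omega X_T^{(s)}$ is therefore a Gaussian $\nu\times t$ matrix with density at most $(2\pi)^{-\nu t/2}V^{-\nu}$. The unit ball of $\mathbb R^\nu$ has volume at most $(2\pi e/\nu)^{\nu/2}$, so
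$$
\mathbb P(\text{all scores in }T\text{ are at most }y)\le\Big(\big(y\sqrt{e/\nu}\big)^t/V\Big)^{\nu}.
$$
Choose $y$ to make the right side equal to $N^{-(s-1+t)}$. Outside this event $\sqrt d\,\rho_s>y$, which implies (5).

With $x=n/N\le1/4$, the total failure probability is at most $x/(1-x)+x/(1-x)^2\le4x=\Delta/r$. ∎

The factor $N^{s/\nu_s}$ in (5) is the price of dependence, and it can be exponentially large. It appears only once, however many columns $T$ contains.

#### 3) How quickly the scores fall

The next lemma uses only (1) and (4), so it applies to both pivot rules.

**Lemma 4.** *Assume (4). Let $I$ be any set of $K\ge1$ steps among the first $s$ of a pass, and let $\rho=\min_{i\in I}\rho_i$.*

*(i) Let $Z$ consist of the columns of $X^{(1)}$ chosen in the first $s$ steps. If $K>k$, then*
$$
\rho\le K^{K/(K-k)}\sqrt{3se^\mu}\;\delta_k(Z).
$$

*(ii) If the residual before the first step of $I$ is $(\theta,\Phi)$-small, then*
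$$
\rho\le\sqrt{3e^\mu s/K}\;\theta e^{\Phi/K}.
$$

*Proof of Lemma 4.* (i) Write $Z=(z_1,\dots,z_s)=Y+E$ with $\operatorname{rank}Y\le k$ and $\|E\|_{1,2}=\delta_k(Z)$. After projecting, we may assume that the columns of $Y$ and $E$ lie in $\operatorname{span}(q_1,\dots,q_s)$. Define
$$
f_i^T=\frac{1}{\sqrt d\,\rho_i}\,w_i^T\Omega\Big(I_m-\sum_{a<i}q_aq_a^T\Big),\qquad W=(f_i^Tz_j)_{i,j\in I}.
$$
By (1), $W$ is upper triangular, has diagonal entries $\pm1$, and has no entry larger than 1 in magnitude. Hence $|\det W|=1$ and $\sigma_1(W)\le K$.

By (4), each $f_i^T$ with $i\in I$ has norm at most $\sqrt{3se^\mu}/\rho$ on $\operatorname{span}(q_1,\dots,q_s)$. So $W$ differs entrywise from a matrix of rank at most $k$ by at most $\zeta=\sqrt{3se^\mu}\,\delta_k(Z)/\rho$. Thus $\sigma_{k+1}(W)\le K\zeta$, and $1\le K^K\zeta^{K-k}$.

(ii) The product $\prod_{i\in I}r_i$ is at most the volume of the corresponding columns of the given residual, because the intervening pivots only reduce each $r_i$. It is therefore at most $e^\Phi\theta^K$. By (1), $\rho_i\le r_i\|\Omega q_i\|/\sqrt d$. Multiply over $I$, then apply (4) and the arithmetic–geometric mean inequality. ∎

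*Proof of Theorem 1.* Assume that (4) and (5) hold in every pass. Put $\gamma=\eta/4$ and $\omega=2e^\mu$. Call a step *early* if its position in its block is at most $\lceil(1-\gamma)b\rceil$. At least $(1-\gamma)s$ of the first $s$ steps of a pass are early. An early step has $\nu_s\ge\gamma d$, even if $p=0$. By (5),
$$
X^{(s)}\text{ is }(\omega^C\rho_s,\ C\mu s)\text{-small whenever }s\text{ is early}. \tag{6}
$$

*The first pass.* We claim that the residual after this pass is $(\theta_1,C\mu l_1)$-small, where
$$
\theta_1=\omega^Ck^{Ck/l_1}\delta. \tag{7}
$$
Here $\delta=\delta_k(R_{11})$ if $l_1<8k$, and $\delta=\delta_k(A)$ otherwise. Note that $\delta_k(R_{11})\le\delta_k(A)$.

Let $s_0=\lceil(1+\eta)k\rceil\le\min(2k,l_1)$. The number $K$ of early steps up to $s_0$ satisfies $(1+\eta/2)k\le K\le2k$. By Lemma 4(i), one of these steps has $\rho_s\le(2k)^C\omega\delta$. By (6), the residual after step $s_0$ is $((2k\omega)^C\delta,\ C\mu k)$-small. If $l_1<8k$, this proves (7).

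If $l_1\ge8k$, Lemma 2(ii) shows that this residual is also $(2\delta,\ Ck\ln(2k\omega))$-small. At least $3l_1/4-2k\ge l_1/2$ of the steps $s_0+1,\dots,l_1$ are early. By Lemma 4(ii), one of them has $\rho_s\le\omega^C(2k\omega)^{Ck/l_1}\delta$. Applying (6) again proves (7).

*The later passes.* Suppose that pass $j\ge2$ starts from a $(\theta_{j-1},C\mu l_{j-1})$-small residual. At least half of its first $l_j$ steps are early. By Lemma 4(ii) and (6), it ends with a $(\theta_j,C\mu l_j)$-small residual, where
$$
\theta_j=\omega^C\exp(C\mu l_{j-1}/l_j)\,\theta_{j-1}.
$$
The constant in $C\mu l_j$ comes from (6), so it does not grow with $j$.

Finally, Lemma 2(i) gives
$$
\delta_{h-1}(R_{22})\le\theta_re^{C\mu l_r/h}\le\omega^{Cr}k^{Ck/l_1}e^{C\mu\Lambda}\delta.
$$
Since $\Lambda\ge r$ and $e^\mu=N^{1/d}$, this is (3). ∎

### B. Reliability of the LU rule

**Theorem 5.** *In the setting of Theorem 1, let $p=0$, let $l_1,\dots,l_r$ be multiples of $b$, and use the LU rule. With probability at least $1-\Delta$,*
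$$
\delta_{h-1}(R_{22})\le N^{C(r+\Lambda/b)}\,\delta_k(R_{11}).
$$

A small LU pivot constrains only one direction in the sketch. We therefore replace (6) by an estimate that uses many small pivots from one block.

*Proof of Theorem 5.* Fix a path whose length $s$ is a multiple of $b$. For each block, let $U$ be the $b\times b$ matrix with rows $w_i^T$. These are unit vectors, so $|\det U|\le1$.

The numbers $\xi_i=w_i^T\Omega q_i$ are independent standard Gaussians, since $w_i$ is determined by the earlier $\Omega q_a$. As $\mathbb E|\xi_i|^{-1/2}\le2$, Markov's inequality gives $\prod_{i\le s}|\xi_i|\ge(2N)^{-2s}$ except with probability $N^{-s}$. Within a block, $U$ times the matrix with columns $\Omega q_i$ is triangular with diagonal $\xi_i$. Hadamard's inequality, (4) and $b\le N$ now give
$$
\prod_{\text{blocks}}|\det U|\ge\prod_{i\le s}\frac{|\xi_i|}{\|\Omega q_i\|}\ge N^{-Cs}. \tag{8}
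$$

Fix also a set $J$ of $\nu\ge1$ steps in the last block of the path, and a set $T$ of $t\ge1$ columns with $V=\operatorname{vol}(X_T^{(s+1)})>0$. Condition on $\Omega q_1,\dots,\Omega q_s$. The matrix with rows $w_i^T\Omega X_T^{(i)}$, $i\in J$, is then a constant plus $U_J\Omega X_T^{(s+1)}$, where $U_J$ consists of the rows of $U$ in $J$. These rows span volume at least $|\det U|$, so the density is at most $(2\pi)^{-\nu t/2}|\det U|^{-t}V^{-\nu}$. All entries lie in $[-y,y]$ with probability at most $y^{\nu t}|\det U|^{-t}V^{-\nu}$. Hence, except with probability $2^{-b}N^{-s-t}$,
$$
V\le(2^bN^{s+t})^{1/\nu}\Big(\sqrt b\,|\det U|^{-1/\nu}\max_{i\in J}\rho_i\Big)^t. \tag{9}
$$
Sum over paths, $J$ and $T$, with $x=n/N$. Then (4), (8) and (9) hold throughout a pass except with probability $2x/(1-x)+x^2/(1-x)^2\le\Delta/r$.

Now suppose that at least $\gamma s$ of the first $s$ steps have $\rho_i\le\theta$, where $\gamma=\eta/4$. A fraction at least $\gamma/2$ of the blocks contain at least $\gamma b/2$ such steps each. By (8), one of those blocks has $|\det U|\ge N^{-Cb}$. Apply (9) at the end of that block. It shows that the residual after step $s$ is $(N^C\theta,\ C\mu s)$-small.

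In pass $j$, take $s=l_j$ and let $I$ be the $\lceil(1-\gamma)s\rceil$ steps with largest $\rho_i$. At least $\gamma s$ steps have $\rho_i\le\min_{a\in I}\rho_a$. Bound this minimum by Lemma 4(i) in the first pass and by Lemma 4(ii) afterwards. The residual after pass $j$ is then $(\theta_j,C\mu l_j)$-small, with
$$
\theta_1=N^C\delta_k(R_{11}),\qquad\theta_j=N^Ce^{C\mu l_{j-1}/l_j}\theta_{j-1}.
$$
Lemma 2(i) completes the proof. ∎

## IV. Spectrum-Revealing Bounds

### A. Several sketches

To make $\Lambda$ small, we use geometrically decreasing pass lengths:
$$
l_j=\big\lceil l_1^{\,1-(j-1)/r}\big\rceil,\qquad h=1,\qquad\text{so that }\Lambda\le2r\,l_1^{1/r}. \tag{10}
$$
Let $\widetilde R_j$ be the rank-$j$ truncated SVD of $\widetilde R$.

**Corollary 6.** *Let $r\le1+\log_2k$ and $l_1=\lceil(1+\eta)k\rceil$. Run Algorithm 1 with the lengths (10), which total $(1+\eta)k+O(rk^{1-1/r})$. Put*
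$$
\tau=N^{C(1+rk^{1/r}/d)}.
$$
*With probability at least $1-\Delta$, we have $\|R_{22}\|_2\le\tau\sigma_{k+1}(A)$ and, for all $j\le k$,*
$$
\sigma_j^2(\widetilde R)\ge\max\left\{\frac{\sigma_j^2(A)}{1+\tau^2},\ \ \sigma_j^2(A)-\tau^2\sigma_{k+1}^2(A)\right\},
$$
$$
\left\|A\Pi-Q\begin{pmatrix}\widetilde R_j\\0\end{pmatrix}\right\|_2^2\le\sigma_{j+1}^2(A)+\tau^2\sigma_{k+1}^2(A).
$$

*Proof of Corollary 6.* The factor $\sqrt n\,C^rk^C$ is at most a constant power of $N$. So (2), (3) and (10) give
$$
\|R_{22}\|_2\le\tau\sigma_{k+1}(R_{11})\le\tau\sigma_{k+1}(\widetilde R)\le\tau\sigma_{k+1}(A).
$$
By [1, Lemma 4], $\sigma_j^2(A)\le\sigma_j^2(\widetilde R)+\|R_{22}\|_2^2$, and the squared error of the rank-$j$ truncation is at most $\sigma_{j+1}^2(A)+\|R_{22}\|_2^2$. Substitute the bounds on $\|R_{22}\|_2$. ∎

These bounds have the form sought in [1], with $\sigma_{k+1}$ in place of $\sigma_{l+1}$. They require no verification and no further interchanges. Some gap between $k$ and $l$ is needed even for QRCP, which can lose an exponential factor at $l=k$ [15].

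The factor $\tau$ is polynomial in $N$ for two sketches with $d\ge\sqrt k$, and for three with $d\ge k^{1/3}$. For $k\ge2$ it is also polynomial when $r=d=\lceil\log_2k\rceil$. That choice uses $O(k)$ pivots and $O(\log^2k)$ Gaussian rows in total. For fixed $r$, Theorem 5 gives the same bounds for the LU rule when the passes are rounded up to whole blocks.

More pivots remove the polynomial factor from the column norm bound. Take $l_1=\lceil k\ln(8k)\rceil$ in (10) and $d\ge l_1^{1/r}\ln N$. Then (3) becomes
$$
\|R_{22}\|_{1,2}\le C^r\delta_k(A).
$$

### B. One sketch

For unmodified RQRCP, take $r=1$, $l_1=\lceil(1+\eta)k\rceil$ and $h=\lceil l_1/d\rceil$. Then $\Lambda\le d$, and Theorem 1 gives, with probability at least $1-\Delta$,
$$
\sigma_h(R_{22})\le N^C\sigma_{k+1}(\widetilde R)\le N^C\sigma_{k+1}(A).
$$
Weyl's inequality $\sigma_{j+h-1}^2(A)\le\sigma_j^2(\widetilde R)+\sigma_h^2(R_{22})$ then yields
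$$
\sigma_j(\widetilde R)\ge N^{-C}\sigma_{j+h-1}(A),\qquad j\le k.
$$
Up to a polynomial factor, one sketch thus misses fewer than one direction per $d$ pivots.

## V. A Pathological Matrix for $r$ Sketches

**Theorem 7 (lower bound).** *There is an absolute constant $C$ with the following property. Let $1\le h\le k$. Prescribe any pass lengths $l_1,\dots,l_r\ge1$ with sum $l$, and put $L=\ln(k+l)$. Assume*
$$
d\ge CbL^3,\qquad (k/h)^{1/r}\ge Cd.
$$
*Then there is a matrix $A$, with at most $3k+l+1$ rows and columns and with $\sigma_{k+1}(A)=1$, on which Algorithm 1 gives*
$$
\sigma_h(R_{22})\ge\exp\left(\frac{r\,(k/h)^{1/r}}{Cd}\right)
$$
*with probability at least $1-1/(k+l)$.*

We first show how to conceal a matrix from one pass. We then apply this construction $r$ times, beginning with the last pass.

### A. Concealing a matrix

Write $u_v$ for the coordinate vector of row $v$. A matrix $X$ with row weights $\beta_v\ge1$ is *balanced* if

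- every column $x$ satisfies $\sum_v|x_v|/\beta_v\le2$, and
- every $\beta_vu_v$ lies in the absolutely convex hull of the columns.

Let $M$ be the largest multiple of $b$ not exceeding $d/(6400L)$. Set
$$
\varepsilon^2=M/d\in\Big[\frac1{12800L},\frac1{6400L}\Big],\qquad F=(1-\varepsilon^2/64)^{-1/2}.
$$

Given a balanced $X$ and a pass length $l'\le l$, we construct a matrix $X^+$. Let $J_v$ be the least integer with $F^{J_v}\ge24\beta_v$. For each row $v$ and each *height* $t=1,\dots,J_v$, create $M$ new rows $i$, the *children* of $v$. Each comes with a *pair* of new columns
$$
F^t(\pm u_i+\alpha_iu_v),\qquad\alpha_i=\frac{F^{t-J_v}}{8\sqrt d}. \tag{11}
$$
If there are more than $l'$ pairs, retain only $l'$ of greatest height, together with their rows. Put
$$
\lambda_v^2=1+\sum_{i\text{ child of }v}\alpha_i^2\le1+\frac{M}{64d(1-F^{-2})}=2.
$$
The remaining, *old* columns of $X^+$ are those of $X$, with entry $v$ multiplied by $\lambda_v$ and zeros in the new rows.

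Give row $v$ the weight $\lambda_v\beta_v$, and give a new row of height $t$ the weight $F^t$. Since $F^{J_v}\le48\beta_v$,
$$
2F^t\alpha_i\le12\beta_v/\sqrt d\le\beta_v/2. \tag{12}
$$
Also, $F^tu_i$ is half the difference of the columns (11). Hence $X^+$ is balanced.

**Lemma 8.** *Under the assumptions of Theorem 7, suppose that $X^+$ has at most $k$ rows. Run a pass of length $l'$ on $X^+\oplus I$, where the identity has order between $l'$ and $k+l+1$. With probability at least $1-(k+l)^{-2}$, the pass chooses exactly one column of every pair, and otherwise only columns of $I$.*

*Proof of Lemma 8.* Put $g_i=\Omega u_i$ for every row $i$. Suppose that one column, with sign $\zeta_i$, has been chosen from some of the pairs. The residual of $u_v$ is then
$$
\frac{u_v-\sum_i\zeta_i\alpha_iu_i}{1+\sum_i\alpha_i^2}, \tag{13}
$$
where the sums run over the children of $v$ used so far. Its sketch is a positive multiple, by a factor at most 1, of
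$$
y_v=g_v-\sum_i\zeta_i\alpha_ig_i.
$$
We show that the pivot rule chooses signs that drive every $y_v$ towards zero.

*An ideal run.* Consider a run that maximizes the score only over the unused pairs of greatest height. Call the steps at height $t$ *phase $t$*. Since $b$ divides $M$, each phase begins a new block. Let $y_v^t$ be the value of $y_v$ at the start of phase $t$. It is independent of all $g_i$ of height $t$.

For a child $i$ of $v$ of height $t$, put $x_i=\widehat Py_v-y_v^t$. Here $\widehat P$ is the projector at the step that uses pair $i$, and $y_v$ is taken at the start of that block. With probability at least $1-(k+l)^{-2}$, all of the following hold.

(a) Any at most $b$ of the vectors $g_i$ form a matrix whose singular values lie within $6\sqrt{bL}$ of $\sqrt d$. The vectors $g_i$ for the children of one row at one height form a matrix of norm at most $2\sqrt d$.

(b) For all $v$ and all $i$ of height $t$, $|g_i^Ty_v^t|\le4\sqrt L\,\|y_v^t\|$. For each complete group of $M$ children of $v$ at height $t$, $\sum_i|g_i^Ty_v^t|\ge0.7M\|y_v^t\|$.

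(c) For all children $i$, $|g_i^Tx_i|\le4\sqrt L\,\|x_i\|$.

For (a), the singular values of a $d\times j$ Gaussian matrix lie within $\sqrt j+x$ of $\sqrt d$ except with probability $2e^{-x^2/2}$ [20]. Use $x=5\sqrt{bL}$ for the at most $e^{2bL}$ small sets, and $x=\sqrt d/2$ for the at most $k$ groups.

For (b), each of the at most $k^2$ single inequalities fails with probability at most $2e^{-8L}$. By Gaussian concentration, each sum fails with probability at most $e^{-M/250}$.

For (c), delete pair $i$. The resulting ideal run is independent of $g_i$ and agrees with the original until pair $i$ is used. So $x_i$ is one of at most $k$ vectors independent of $g_i$, and the same Gaussian tail bound applies to each. For large $C$, all these failure probabilities sum to at most $(k+l)^{-2}$.

Assume (a)–(c). We prove by induction that the actual run follows the ideal one and that
$$
\|y_v^t\|\le Y_{v,t}:=2\sqrt d\,F^{t-J_v} \tag{14}
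$$
at the start of each phase. Any steps left after the pairs are exhausted form phase 0. For $t\ge J_v$, (14) follows from (a).

*The runs agree.* A child of $v$ at height $t$ has $\alpha_i=Y_{v,t}/(16d)$. By (a), during phase $t$ the vector $y_v$ stays within
$$
2\sqrt{dM}\,\alpha_i=\varepsilon Y_{v,t}/8 \tag{15}
$$
of $y_v^t$. Hence $\|y_v\|\le\min(2Y_{v,t},4\sqrt d)$ throughout the phase.

At the start of a block, a column in an unused pair of height $t'$ therefore has sketch $F^{t'}(\pm g_i+z)$ with $\|z\|\le1/2$. Columns of $I$ have this form with $t'=0$. By (a), at most $b$ vectors $\pm g_i+z$ with distinct $i$ have singular values in
$$
[(1-\xi)\sqrt d,\ (1+\xi)\sqrt d],\qquad\xi=7\sqrt{bL/d}.
$$
So the score of any such unused column lies in $F^{t'}$ times this interval. Since $\xi\le7/(\sqrt C L)$ and $\ln F\ge\varepsilon^2/128$, we have $(1+\xi)/(1-\xi)<F$ for large $C$. Greater heights thus have greater scores.

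By balance, an old column has score at most $2\max_v\lambda_v\beta_v\|y_v\|\le F^t\sqrt d/2$. The two columns of a pair sum to $2F^{t'}\alpha_iu_v$. By (12), the partner of a chosen column obeys the same bound. Therefore the actual run makes the ideal choice, and in phase 0 it chooses columns of $I$.

*The sketches shrink.* Consider a complete phase $t$ with $1\le t\le J_v$. Write $y=y_v^t$, $Y=Y_{v,t}$ and $\alpha=Y/(16d)$. If $\|y\|\le Y/2$, then (15) gives $\|y_v^{t-1}\|\le Y/F$. Suppose that $\|y\|>Y/2$.

At any step of the phase, the kernel of $\widehat P$ is spanned by fewer than $b$ vectors $\pm g_i+z$ of height $t$. By (b) and their singular value bound,
$$
\|y-\widehat Py\|\le\frac{\sqrt b\,(4\sqrt L+1/2)\,Y}{(1-\xi)\sqrt d}\le\frac{\varepsilon Y}2.
$$
Together with (15), this gives $\|x_i\|\le\varepsilon Y$. By (c), $|g_i^Tx_i|\le Y/20$.

The pivot rule takes the column of larger score in pair $i$. Expanding the two squared scores shows that $\zeta_i\,g_i^T(y+x_i)\ge0$. Hence $\zeta_ig_i^Ty\ge|g_i^Ty|-2|g_i^Tx_i|$, and (b) yields
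$$
\sum_i\zeta_ig_i^Ty\ge0.35MY-0.1MY=MY/4.
$$
It follows that
$$
\|y_v^{t-1}\|^2\le Y^2-\frac{\alpha MY}2+4dM\alpha^2=\Big(1-\frac{\varepsilon^2}{64}\Big)Y^2=Y_{v,t-1}^2.
$$
This completes the induction. ∎

### B. Concealing a matrix from every pass

*Proof of Theorem 7.* Put
$$
x=\frac{(k/h)^{1/r}}{6200\,e\,d}\ge1,\qquad a=1/x,\qquad D=e^{rx}.
$$
Let $X_{r+1}=DI_h$, with all weights equal to $D$. For $j=r,\dots,1$, let $X_j=X_{j+1}^+$, constructed for the pass length $l_j$. Set $A=X_1\oplus I_{k+l+1}$.

To count rows, let $Z(X)=\sum_v\beta_v^a$, which is at least the number of rows of $X$. Since $1-F^{-a}\ge a\varepsilon^2/128$,
$$
Z(X^+)\le\Big(\sqrt2+\frac{48M}{1-F^{-a}}\Big)Z(X)\le6200\,d\,x\,Z(X).
$$
Hence $Z(X_1)\le he^r(6200\,d\,x)^r=k$. So $X_1$ has at most $k$ rows and $2k$ columns, and $\sigma_{k+1}(A)=1$.

Suppose that the conclusion of Lemma 8 holds for a pass on $X_j\oplus I$. By (13), the residuals of the $u_v$ are orthogonal and have norms $1/\lambda_v$, whatever signs were chosen. The old columns thus become an isometric copy of $X_{j+1}$.

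By (12) and balance, the residual of each unchosen partner lies in one half of the absolutely convex hull of that copy. Its score in every later step is at most half the largest score, so it is never chosen and can be ignored. The next sketch is independent and rotation invariant. The next pass is therefore distributed as a pass on $X_{j+1}\oplus I$.

Apply Lemma 8 to the $r\le l$ passes in turn. With probability at least $1-1/(k+l)$, the final residual contains $h$ orthogonal columns of norm $D$, so $\sigma_h(R_{22})\ge D$. ∎

The dependence noted in Section I-B thus affects the statement of [1, Theorem 2] as well as its proof. Take $r=h=b=1$, $l=k+1$ and $d=\lceil CL^3\rceil$, with $k$ large. The oversampling exceeds what that theorem requires for any fixed accuracy and failure probability. Yet with high probability the last pivot has norm 1, while a column of norm at least $\exp(k/(Cd))$ remains.

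## VI. Conclusion

An updated sketch can overlook a very large column, but it cannot overlook many independent ones. Each new sketch therefore faces a much smaller problem than the one before. This gives spectrum-revealing bounds for every $p\ge0$, governed by the single quantity $rk^{1/r}/(b+p)$.

Three limitations remain. The upper and lower bounds differ by a factor of order $\log n$ in the exponent. The lower bound is proved only for QRCP on the sketch, with prescribed pass lengths and $b+p\ge Cb\log^3(k+l)$. Finally, we have neither optimized the constants nor treated rounding errors, so the results describe asymptotic reliability and are not a guide to tuning.

## References

[1] J. Xiao, M. Gu, and J. Langou, "Fast parallel randomized QR with column pivoting algorithms for reliable low-rank matrix approximations," *HiPC*, 2017; arXiv:1804.05138.

[2] J. A. Duersch and M. Gu, "Randomized QR with column pivoting," *SIAM J. Sci. Comput.*, vol. 39, 2017.

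[3] P.-G. Martinsson, G. Quintana-Ortí, N. Heavner, and R. van de Geijn, "Householder QR factorization with randomization for column pivoting (HQRRP)," *SIAM J. Sci. Comput.*, vol. 39, 2017.

[4] M. Melnichenko, R. Murray, W. Killian, J. Demmel, M. W. Mahoney, P. Luszczek, and M. Gates, "Anatomy of high-performance column-pivoted QR decomposition," arXiv:2507.00976, 2025.

[5] J. A. Duersch and M. Gu, "Randomized projection for rank-revealing matrix factorizations and low-rank approximations," *SIAM Review*, vol. 62, 2020.

[6] N. Pritchard, T. Park, Y. Nakatsukasa, and P.-G. Martinsson, "IterativeCUR: Large rank-adaptive approximation from a small recycled sketch," arXiv:2509.21963, 2025.

[7] R. Divan and M. A. Gilles, "Convergence rates of randomly pivoted methods for low-rank approximation," arXiv:2609.06287, 2026.

[8] P.-G. Martinsson, "Blocked rank-revealing QR factorizations: How randomized sampling can be used to avoid single-vector pivoting," arXiv:1505.08115, 2015.

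[9] Y. Dong and P.-G. Martinsson, "Simpler is better: A comparative study of randomized pivoting algorithms for CUR and interpolative decompositions," *Adv. Comput. Math.*, vol. 49, 2023.

[10] M. Melnichenko, O. Balabanov, R. Murray, J. Demmel, M. W. Mahoney, and P. Luszczek, "CholeskyQR with randomization and pivoting for tall matrices (CQRRPT)," arXiv:2311.08316, 2023.

[11] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," *Constr. Approx.*, vol. 37, 2013.

[12] M. A. Gilles, "Convergence rates for pivoted QR and LU," arXiv:2607.26863, 2026.

[13] N. Littlestone and M. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[14] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *J. ACM*, vol. 42, 1995.

[15] M. Gu and S. C. Eisenstat, "Efficient algorithms for computing a strong rank-revealing QR factorization," *SIAM J. Sci. Comput.*, vol. 17, 1996.

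[16] M. Hardt and D. P. Woodruff, "How robust are linear sketches to adaptive inputs?" *STOC*, 2013.

[17] Y. Cherapanamjeri and J. Nelson, "On adaptive distance estimation," *NeurIPS*, 2020.

[18] S. Ahmadian, E. Cohen, and U. Stemmer, "The cost of compression: Tight quadratic black-box attacks on sketches for $\ell_2$ norm estimation," arXiv:2507.16345, 2025.

[19] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, 2000.

[20] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
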